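# Learning SED at every load: exact regret for heterogeneous load balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

A dispatcher wants to follow the Shortest-Expected-Delay (SED) rule without knowing the service rates. Van Kempen, Sanders, Sloothaak and Wolf showed that the expected number of wrong decisions can be kept finite in a stable two-server system whose rates are rational and lie in a known range. We allow any number of servers, arbitrary positive rates and any load $\rho$. We give an algorithm that needs no prior information, and determine its regret up to constant factors for every rate vector and every $\rho<1$. This regret is bounded exactly when a power series, built from the gaps between the possible expected delays, converges at $\rho$. When the rates have rational ratios, the regret is $O(1+\lambda+\ln^+(1/\lambda))$ at every arrival rate $\lambda$, even in overload. Lower bounds for arbitrary policies show that the convergence criterion and the dependence on $\lambda$ cannot be improved in general.

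## 1 Introduction

A dispatcher in a service system can often see how many customers each server holds without knowing how fast the servers work. The speeds must then be inferred from completed services while routing goes on. We consider this problem for $n$ parallel exponential servers with unknown rates $\mu_1,\dots,\mu_n$.

**The SED policy.** When server $i$ holds $q_i$ customers, SED selects a server minimizing $(q_i+1)/\mu_i$. Van Kempen et al. [1] define regret as the number of decisions that violate this rule. Their main theorem gives finite expected regret for their algorithm LASED, provided that $n=2$, both rates are rational and lie in a known interval, and the arrival rate satisfies $\lambda<\mu_1+\mu_2$. They leave irrational rates and $n\ge3$ open. We know of no later improvement.

**Main objective and challenges.** We ask for which rates and loads bounded regret is attainable, and how fast regret grows otherwise. Two expected delays with relative difference $g$ can be ordered after about $g^{-2}$ observations. If the comparison arises only when about $k$ customers are present, it should be needed with frequency about $\rho^k$, where $\rho$ is the load. This suggests a regret of order
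$$\sum_k\rho^k\min\{T,g_k^{-2}\}$$
at time $T$, where $g_k$ is the $k$th gap. We prove this formula. The main difficulty is to obtain the frequency $\rho^k$, with no loss in the exponent, for a non-stationary queue that depends on the estimation error.

**ROSED.** Our algorithm, Rounded Optimistic SED (ROSED), has no episodes or forced exploration phases. It uses upper confidence bounds while some server is idle. Otherwise it uses the estimated rates, rounded to a small integer vector if one is nearly proportional to them.

### 1.1 Contributions

- For all $n$, all rates and all $\rho<1$, we bound the regret of ROSED from above and below by the sum just displayed. This identifies a critical load and the growth exponent above it.
- For rational ratios, we prove bounded regret for all $n$, without a known range and without stability. The bound has optimal dependence on $\lambda$.
- We show that every policy has infinite regret for some rates. In particular, the theorem of [1] does not extend to all real rates, for LASED or for any other algorithm.

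### 1.2 Outline

Section 2 sets up the model, and Section 3 states the algorithm and the theorems. Section 4 studies policies close to SED. Section 5 develops the lemmas behind the regret bounds. Related work and conclusions follow in Sections 6 and 7. The appendix completes the proofs.

## 2 System description

### 2.1 Load balancing between $n$ queues

There are $n\ge2$ first-come-first-served servers with infinite buffers, initially empty. Arrivals form a Poisson process $A(t)$ of rate $\lambda>0$. The $m$th service at server $i$ takes time $\xi_{i,m}\sim\mathrm{Exp}(\mu_i)$. Write
$$M=\sum_i\mu_i,\qquad \rho=\lambda/M,\qquad \mu_*=\min_i\mu_i .$$
The vector $Q(t)$ counts the customers at each server, and $|q|=\sum_iq_i$. A *policy* routes each arrival using past arrival times, decisions and completion times, and possibly independent randomization.

Give server $i$ an auxiliary Poisson process of rate $\mu_i$. The arrivals, service times and auxiliary processes are all independent. A server *ticks* at each of its completions, and also at each auxiliary point at which it is idle. Ticks of the second kind are *wasted*. By memorylessness, arrivals and ticks are independent Poisson processes with respect to the filtration $\mathcal F_t$ generated by them and the decisions.

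Let $Z(s,t)$ be the number of arrivals minus the number of ticks in $(s,t]$. Under every policy,
$$|Q(t)|\ge|Q(s)|+Z(s,t),\tag{1}$$
with equality if no tick in $(s,t]$ is wasted. We often use the compensation formula: the expected number of arrivals at which a predictable condition holds is $\lambda$ times the expected time for which it holds.

### 2.2 Routing using SED

Put $x_i(q)=(q_i+1)/\mu_i$. A decision is *correct* if it minimizes $x_i$, and is a *mistake* otherwise. Averaging with weights $\mu_i/M$ gives
$$\min_ix_i(q)\le(|q|+n)/M.\tag{2}$$

A *slot* is a pair $(i,a)$ with $a\ge1$ an integer. It has *delay* $a/\mu_i$ and is occupied when $q_i\ge a$. A correct decision thus fills a free slot of least delay. List all slot delays, with multiplicity, as $d_1\le d_2\le\cdots$, and set
$$g_k=\ln(d_{k+1}/d_k),\qquad \mathcal K=\{k:g_k>0\}.$$
The set $\mathcal K$ is infinite, $g_k\le\ln2$, and $g_k\to0$. For $k\in\mathcal K$, exactly $k=\sum_i\lfloor\mu_id_k\rfloor$ slots have delay at most $d_k$, so
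$$Md_k-n<k\le Md_k.\tag{3}$$

Define
$$H_\mu(T)=\sum_{k\in\mathcal K}\rho^k\min\{T,g_k^{-2}\},\qquad F_\mu(\rho)=\sum_{k\in\mathcal K}\frac{\rho^k}{g_k^2},\qquad \rho_c(\mu)=\liminf_{k\in\mathcal K}g_k^{2/k}.$$
The *critical load* $\rho_c\in[0,1]$ is the radius of convergence of $F_\mu$. Note that $F_\mu(\rho)=\infty$ for $\rho\ge1$. We call $\mu$ *commensurable* if all ratios $\mu_i/\mu_j$ are rational.

For positive vectors, let
$$\Delta(v,w)=\max_{i,j}\ln\frac{v_iw_j}{v_jw_i}.$$
This pseudometric vanishes exactly for proportional vectors. Replacing rates $v$ by $w$ changes the log-ratio of two delays by at most $\Delta(v,w)$.

## 3 Rounded Optimistic SED

### 3.1 Algorithm description

Let $N_i(t)$ be the number of completions at server $i$, and $N(t)=\min_iN_i(t)$. Let $\hat\mu_i(t)$ be $N_i(t)$ divided by the total duration of these services, with $\hat\mu_i=1$ if $N_i=0$. Put $\ell(t)=30\ln(\lfloor t\rfloor+2)$ and
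$$U_i=\begin{cases}\hat\mu_i\exp\big(\sqrt{\ell/N_i}\big)&\text{if }N_i\ge\ell,\\ \infty&\text{otherwise.}\end{cases}$$

> **Algorithm 1 (ROSED).** A customer arrives and finds state $q$.
>
> 1. If some server is idle, choose a server minimizing $(q_i+1)/U_i$.
> 2. Otherwise, call a vector of positive integers a *candidate* if its entries are at most $N^{1/7}$ and its $\Delta$-distance from $\hat\mu$ is at most $N^{-1/3}$. Let $v$ be the lexicographically first candidate, or $v=\hat\mu$ if there is none. Choose a server minimizing $(q_i+1)/v_i$, breaking ties by the smallest $(q_i+1)/\hat\mu_i$.
>
> Remaining ties go to the lowest index.

Fix $N_0$ such that $\ln(1+N^{-2/7})>2N^{-1/3}$ for all $N\ge N_0$. The next lemma shows that rounding has no effect on short queues, and that it recovers commensurable rates exactly.

**Lemma 1.** *Suppose that all servers are busy and $N\ge N_0$.*

*(i) If $|q|+1\le N^{1/7}$, the chosen server minimizes $(q_i+1)/\hat\mu_i$.*

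*(ii) If some candidate is proportional to $\mu$, the decision is correct.*

*Proof.* Distinct positive integers not exceeding $N^{2/7}$ have logarithms more than $2N^{-1/3}$ apart. For (i), we may assume that $v$ is a candidate. Apply this fact to $(q_i+1)v_j$ and $(q_j+1)v_i$: every strict comparison under $v$ also holds under $\hat\mu$. Ties are resolved by $\hat\mu$.

For (ii), any two candidates $v,w$ satisfy $\Delta(v,w)\le2N^{-1/3}$. Hence $v_iw_j=v_jw_i$ for all $i,j$, and the selected candidate is proportional to $\mu$. ∎

### 3.2 Regret definition

Let $R^\pi_\mu(T)$ be the expected number of mistakes of policy $\pi$ in $[0,T]$ when the rates are $\mu$. We write $R(T)$ for ROSED. The limit $R^\pi_\mu(\infty)$ is the quantity bounded in [1].

### 3.3 Regret bounds

Put $\Lambda(\lambda)=1+\lambda+\ln^+(1/\lambda)$.

**Theorem 1.** *Let $n\ge2$, $\mu\in(0,\infty)^n$ and $\lambda>0$.*

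*(a) If $\rho<1$, there are $c,C>0$, depending on $\lambda$ and $\mu$, such that*
$$cH_\mu(T)\le R(T)\le CH_\mu(T)\qquad\text{for all }T\ge1.$$

*(b) If $\mu$ is commensurable, then $R(\infty)\le C\Lambda(\lambda)$, where $C$ depends only on $\mu$.*

*(c) If $\mu$ is not commensurable and $\rho\ge1$, then $R(\infty)=\infty$.*

*Consequently, ROSED has bounded regret if and only if $\mu$ is commensurable or $F_\mu(\rho)<\infty$.*

**Corollary 1.** *The regret is bounded for $\rho<\rho_c$. For $\rho_c<\rho<1$,*
$$\limsup_{T\to\infty}\frac{\ln R(T)}{\ln T}=1-\frac{\ln\rho}{\ln\rho_c},$$
*where the right side is $1$ if $\rho_c=0$.*

*Proof.* The first claim is immediate. Call the right side $\gamma$. Choose indices with $g_k^{2/k}\to\rho_c$ and take $T=g_k^{-2}$. Then $H_\mu(T)\ge\rho^kT$ gives the lower bound. For $\gamma<\gamma'<1$,
$$H_\mu(T)\le T^{\gamma'}\sum_{k\in\mathcal K}\rho^kg_k^{-2(1-\gamma')},$$
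and this series converges by the root test. If $\gamma=1$, use $R(T)\le\lambda T$. ∎

Each part of Theorem 1 has a counterpart for arbitrary policies. For fixed $M$, let $\mathcal S=\{\mu\in(0,\infty)^n:\sum_i\mu_i=M\}$.

**Theorem 2.** *Let $\pi$ be any policy. It may depend on $\lambda$, and in (a) and (c) also on $M$.*

*(a) Let $\rho<1$. The set of $\mu\in\mathcal S$ with $R^\pi_\mu(\infty)<\infty$ is meagre. Moreover, for every $\rho_0\in[0,\rho]$, a dense set of $\mu\in\mathcal S$ satisfies*
$$\rho_c(\mu)=\rho_0,\qquad F_\mu(\rho)=\infty,\qquad \limsup_{T\to\infty}\frac{R^\pi_\mu(T)}{H_\mu(T)}>0.$$

*(b) Let $\mu,\mu'$ differ only in coordinate $j$, with $\mu_j<\max_{i\ne j}\mu_i<\mu'_j$. Then*
$$R^\pi_\mu(\infty)+R^\pi_{\mu'}(\infty)\ge c\Lambda(\lambda),$$
*where $c>0$ depends only on $\mu,\mu'$.*

*(c) If $\rho\ge1$, then $R^\pi_\mu(\infty)=\infty$ for Lebesgue-almost every $\mu\in\mathcal S$.*

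The theorems are proved in Appendices A.1 and A.2, using the lemmas of Sections 4 and 5.

### 3.4 Discussion

**Rational rates.** The setting of [1] is a special case of Theorem 1(b). Both vectors in Theorem 2(b) can be rational, so the order $\Lambda(\lambda)$ is optimal in that class.

**Irrational rates.** If no ratio $\mu_i/\mu_j$ is a Liouville number, the positive gaps are bounded below by a negative power of $k$, and $\rho_c=1$. This covers all algebraic rates. Theorem 2(a) shows that every other value of $\rho_c$ in $[0,1]$ occurs as well.

**The meaning of optimality.** No positive lower bound can hold at a prescribed $\mu$ for all policies, since a policy may simply guess that $\mu$. The rates in Theorem 2(a) therefore depend on $\pi$. At those rates, $\pi$ incurs at least a constant multiple of the regret of ROSED along an unbounded sequence of horizons.

**Constants.** We have not optimized the constants or the rounding exponents. The constants in Theorem 1(a) are not claimed to be uniform as $\rho\uparrow1$.

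## 4 Approximate SED policies

Assume $\rho<1$. In this section $\mu_*$ may be replaced by any positive lower bound on the rates. The positive constants $c,C$ depend only on $n,\lambda,M,\mu_*$. Here and later, they may change from line to line. Set
$$\kappa=\frac M{M-\mu_*},\qquad \delta=\tfrac12\ln\kappa,\qquad \theta=\kappa^{-3/4}\ln\frac1\rho,\qquad \alpha=\kappa^{-1/8}\ln\frac1\rho .$$
Then
$$e^\delta\theta<\alpha<\ln(1/\rho)<\kappa\theta.\tag{4}$$
With $\psi=(1-e^{-\alpha})(M-\lambda e^\alpha)>0$, we have
$$\mathbb E\,e^{\alpha Z(0,t)}=e^{-\psi t}.\tag{5}$$

Call the choice of server $i$ *accurate* if $x_i(q)\le e^\delta\min_jx_j(q)$. Let $\mathcal L_i$ be the generator with arrivals sent to server $i$. Define
$$G(q)=\sum_je^{\theta Mq_j/\mu_j},\qquad W(q)=e^{\alpha|q|}+G(q).$$
Let $\partial$ be the set of states with an idle server. For $q\in\partial$ we have $|q|\le(M-\mu_*)\max_jq_j/\mu_j$, and hence
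$$G(q)\ge e^{\kappa\theta|q|}.\tag{6}$$

**Lemma 2.** *If $i$ is accurate at $q$, then $\mathcal L_iW(q)\le-cW(q)+C$.*

*Proof.* Direct calculation gives
$$\mathcal L_ie^{\alpha|q|}\le-\psi e^{\alpha|q|}+Me^{\alpha|q|}\mathbf 1\{q\in\partial\}.$$
Put $c'=\mu_*(1-e^{-\theta})$. Idle servers contribute at most $n$ to $G$, so accuracy and (2) give
$$\mathcal L_iG(q)\le\lambda\exp\big(e^\delta\theta(|q|+n)\big)-c'(G(q)-n).$$
By (4) and (6), the boundary term in the first inequality is at most $c'G(q)/2+C$. By (4), the arrival term in the second is at most $\psi e^{\alpha|q|}/2+C$. Add the two inequalities. ∎

### 4.1 Tail bound for the queue length

Lemma 2 and (6) show that states with an idle server have a lighter tail than $\rho^k$. This yields the sharp exponent for the whole system.

**Lemma 3.** *Suppose $Q(0)=q$ and all decisions are adapted and accurate. For $t\ge2$ and every integer $k$,*
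$$\mathbb P(|Q(t)|\ge k)\le C\rho^k+CW(q)e^{-ct},\qquad \mathbb P(Q(t)=0)\ge c-CW(q)e^{-ct}.$$

*Proof.* Dynkin's formula applies because $|Q(t)|\le|q|+A(t)$ has all exponential moments. With Lemma 2 it gives
$$\mathbb EW(Q(s))\le C+W(q)e^{-cs}.\tag{7}$$
Let $w=C+W(q)e^{-ct/2}$, which bounds this expectation for $s\ge t/2$. We prove the first inequality for $t\ge1$, and may assume $k\ge1$.

Suppose $|Q(t)|\ge k$. If no tick in $(t/2,t]$ is wasted, then $|Q(t/2)|+Z(t/2,t)\ge0$. By (5), this has probability at most $we^{-\psi t/2}$.

Otherwise, at the last wasted tick $s$ we have $Q(s-)\in\partial$ and $|Q(s-)|+Z(s,t)\ge k$. The expected number of ticks in $(t/2,t]$ with these two properties is
$$M\int_{t/2}^t\sum_{x\ge0}\mathbb P\big(Q(s)\in\partial,\ |Q(s)|=x\big)\,\mathbb P\big(Z(s,t)\ge k-x\big)\,ds.$$
By (6), the first probability is at most $we^{-\kappa\theta x}$. The walk $Z(0,\cdot)$ spends expected total time $\min\{1,\rho^y\}/(M-\lambda)$ at each integer $y$. The display is therefore at most
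$$Cw\sum_{x\ge0}e^{-\kappa\theta x}\rho^{k-x}\le Cw\rho^k,$$
by (4). This proves the first inequality.

Apply it at time $t-1$, with $k_0$ chosen so that $C\rho^{k_0}\le1/2$. If $|Q(t-1)|<k_0$, the system empties when $(t-1,t]$ contains no arrival and at least $k_0$ ticks of every server. This gives the second inequality. ∎

### 4.2 Hitting probabilities

Suppose an arrival at time $t$ finds the system empty. Say that the resulting busy period *climbs to $k$* if the walk $1+Z(t,\cdot)$ reaches $k$ before $0$. By (1), this event is decided within the busy period, and it forces $|Q|$ to reach $k$. It is independent of $\mathcal F_t$ and, under every policy, has the gambler's ruin probability
$$p_k=\frac{\rho^{-1}-1}{\rho^{-k}-1}\ge(1-\rho)\rho^k.\tag{8}$$

## 5 Proof of the regret bounds

### 5.1 Bounding the estimation error

Write $\varepsilon_i(m)=-\ln\big(\mu_i(\xi_{i,1}+\dots+\xi_{i,m})/m\big)$. Thus $\hat\mu_i=\mu_ie^{\varepsilon_i(N_i)}$ when $N_i\ge1$.

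**Lemma 4.** *(i) For $m\ge1$ and $0<y\le1$,*
$$\mathbb P\Big(\sup_{m'\ge m}|\varepsilon_i(m')|\ge y\Big)\le2e^{-my^2/3}.$$

*(ii) Fix $i\ne j$ and $0<a<b$. For all large $t$, with probability bounded away from zero,*
$$\varepsilon_i(m)\le-2t^{-1/2}\quad\text{and}\quad\varepsilon_j(m)\ge2t^{-1/2}\qquad\text{for all }m\in[at,bt].$$

*Proof.* Sample means form a reverse martingale. By Doob's inequality, the Chernoff bounds $\exp(-m(e^u-1-u))$, $u=\pm y$, therefore hold for the suprema. Since $e^u-1-u\ge u^2/3$ on $[-1,1]$, (i) follows.

By Donsker's theorem, the processes $\sqrt t\,\varepsilon_i(\lfloor tu\rfloor)$ converge jointly in law on $[a,b]$ to $B_i(u)/u$, with independent Brownian motions $B_i$. Wiener measure has full support, which gives (ii). ∎

For an integer $s\ge0$, let $\mathcal C_s$ be the event that $|\varepsilon_i(N_i(t))|\le\sqrt{\ell(s)/N_i(t)}$ for all $i$ and all $t\in[s,s+1)$ with $N_i(t)\ge\ell(s)$. More than $2M(s+1)$ ticks occur by time $s+1$ with probability at most $e^{-M(s+1)/3}$. Lemma 4(i) and a union bound over the remaining sample sizes give
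$$\mathbb P(\mathcal C_s^c)\le C(s+1)^{-9},\tag{9}$$
with $C$ depending only on $\mu$. On $\mathcal C_s$, throughout $[s,s+1)$,
$$U_i\ge\mu_i,\qquad\text{and}\qquad U_i\le\mu_ie^{2\sqrt{\ell/N_i}}\quad\text{if }N_i\ge\ell.\tag{10}$$

### 5.2 Bounding the cost of exploration

Bursts of arrivals supply samples from every server. The next two lemmas hold for all $\lambda>0$, with constants that depend only on $\mu$.

**Lemma 5.** *There is $p=p(\lambda,\mu)$ with $c\min\{1,\lambda\}^C\le p\le1$ such that*
$$\mathbb P(N(t)<pt/16)\le Ct^{-8}\qquad\text{for }t\ge Cp^{-2}.$$

The proof is in Appendix A.3.

**Lemma 6.** *The expected total number of mistakes made while some server is idle is at most $C\Lambda(\lambda)$.*

*Proof.* By (9), the expected number of arrivals at which (10) fails is at most $C\lambda$. Let
$$g=\min\{g_k:k\in\mathcal K,\ d_k\le1/\mu_*\}>0.$$
Suppose (10) holds, some server is idle, and choosing $i$ is a mistake. A correct server $j$ has $x_j\le1/\mu_*$, so $x_i\ge e^gx_j$. The algorithm ensures $(q_i+1)/U_i\le(q_j+1)/U_j\le x_j$. Thus $U_i\ge e^g\mu_i$, and (10) implies $N_i\le4\ell/g^2$.

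Choose $t_1=Cp^{-2}$ so large that, for $t\ge t_1$, Lemma 5 applies and $pt/16>4\ell(t)/g^2$. The expected number of such mistakes after $t_1$ is at most $C\lambda$.

Before $t_1$, they send a customer to a server with $N_i\le m:=\lfloor4\ell(t_1)/g^2\rfloor$. While $N_i\le m$, at most $m+1$ customers sent to $i$ find it idle. The expected number that find it busy is at most
$$\lambda\,\mathbb E(\xi_{i,1}+\dots+\xi_{i,m+1})=\lambda(m+1)/\mu_i.$$
Finally, $m+1\le C(1+\ln^+(1/\lambda))$ and $(1+\lambda)(1+\ln^+(1/\lambda))\le2\Lambda(\lambda)$. ∎

### 5.3 Separating the estimates from the queue

In this subsection constants may depend on $\lambda$ and $\mu$. Put $c_0=p/32$. Let $\mathcal G_t$ be the event that the following hold for every $u\ge t$:

- **(G1)** $c_0u\le N_i(u)\le2Mu$ for all $i$.
- **(G2)** $U(u)$ is finite, and both $\Delta(\hat\mu(u),\mu)$ and $\Delta(U(u),\mu)$ are at most $u^{-1/3}$.
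- **(G3)** $\Delta(\hat\mu(u'),\hat\mu(u))\le u^{-2/3}$ for $u\le u'\le u+3u^{1/4}$.

**Lemma 7.** *For every $\lambda>0$ and $t\ge1$, $\mathbb P(\mathcal G_t^c)\le Ct^{-7}$.*

The proof is in Appendix A.4. Write $t^\circ=t-t^{1/4}$. By (G3), the estimates hardly change between $t^\circ$ and $t$. The queue, however, has enough time to recover from its state at $t^\circ$.

**Lemma 8.** *Let $\rho<1$ and let $t$ be large. For every $\mathcal F_{t^\circ}$-measurable integer $K$ and every event $B\in\mathcal F_{t^\circ}$,*
$$\mathbb P(|Q(t)|\ge K)\le C\,\mathbb E\rho^K+Ct^{-3},\qquad \mathbb P(B,\ Q(t)=0)\ge c\,\mathbb P(B)-Ct^{-3}.$$

*Proof.* Drive a second process $Q'$ by the same arrivals and ticks. It copies ROSED until the first inaccurate decision after time $\sqrt t$. Starting with that decision, it uses SED with the true rates.

On $\mathcal G_{\sqrt t}$, the weights used by ROSED at times $u\ge\sqrt t$ are within distance $Cu^{-1/3}\le\delta$ of $\mu$. Hence $Q'=Q$ except with probability $Ct^{-7/2}$.

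Let $E=\{A(\sqrt t)\le2\lambda\sqrt t\}$, so that $\mathbb P(E^c)\le e^{-c\sqrt t}$. By (7), started at time $\sqrt t$,
$$\mathbb E[W(Q'(t^\circ));E]\le C+e^{C\sqrt t-c(t^\circ-\sqrt t)}\le C.$$
On $E$, apply Lemma 3 to $Q'$ over $[t^\circ,t]$, conditionally on $\mathcal F_{t^\circ}$, and take expectations. ∎

### 5.4 Rates near a tie

For $\mu,\nu\in\mathcal S$ we have $|\ln(\mu_i/\nu_i)|\le\Delta(\mu,\nu)$. Under a fixed policy, the relative entropy between the laws of the arrivals, ticks and decisions on $[0,T]$ satisfies
$$\mathrm{KL}_T(\nu\|\mu)=T\sum_i\Big(\mu_i-\nu_i-\nu_i\ln\frac{\mu_i}{\nu_i}\Big)\le MT\Delta(\mu,\nu)^2,\tag{11}$$
provided $\Delta(\mu,\nu)\le1$. This forces every policy to make mistakes on at least one side of a tie.

**Lemma 9.** *Let $\rho<1$ and $\mu_*>0$. There are $c,C>0$, depending only on $n,\lambda,M,\mu_*$, with the following property. Suppose $\nu\in\mathcal S$ has all entries at least $\mu_*$, and two distinct slots satisfy $a/\nu_i=b/\nu_j=h$. For every policy $\pi$ and every $T\ge C\rho^{-Mh}$, there is $\sigma\in\{-1,1\}$ such that*
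$$R^\pi_\mu(T)\ge cT\rho^{Mh}$$
*for all $\mu\in\mathcal S$ with $\Delta(\mu,\nu)\le cT^{-1/2}$ and $\sigma(a/\mu_i-b/\mu_j)>0$.*

The proof is in Appendix A.5.

## 6 Related work

**Analysis of SED.** Selen et al. [2] study the stationary distribution of SED with two servers. For join-the-shortest-queue with any number of heterogeneous servers, Kobayashi, Sakuma and Miyazawa [3] prove exact geometric tail asymptotics. Their argument also relies on a lighter tail for states with an idle server. Lemma 3 is a transient bound of this kind that allows history-dependent, approximate SED decisions.

**Learning in queues.** The closest work is [1]. From it we take the model, the regret criterion, and the plan of combining estimator concentration with a Lyapunov bound on the queues. Constant regret is also known for learning the $c\mu$ rule [4], server selection [5], and admission control with nonzero optimal thresholds [6]. The idea that the queueing dynamics provide exploration for free appears in [4].

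**Bandits.** Optimistic indices go back to [7, 8]. In contextual bandits, diverse contexts can give bounded regret to optimistic algorithms [9] and, under a margin condition, to greedy algorithms [10]. Here the contexts are queue states produced by the policy itself. Our lower bounds use standard changes of measure [7, 11]. Theorem 2(c) is in the spirit of Le Cam's result that superefficiency is confined to null sets [12].

**Arithmetic conditions.** Rounding an estimate to a simple nearby fraction is the idea behind Cover's test for the rationality of a mean [13]. Hardy and Littlewood [14] studied power series whose convergence is governed by small divisors, as that of $F_\mu$ is. The rates in Appendix A.2 come from Liouville's lacunary construction, with signs chosen against the policy.

## 7 Conclusion

In a stable system, the regret of ROSED has order $H_\mu(T)$ for every rate vector. It is bounded below the critical load and unbounded above it. Rational ratios can be identified exactly, which keeps regret finite even when the queues grow without bound. Our results concern exponential services and the count of routing mistakes. General service distributions, and the heavy-traffic order of the regret for irrational ratios, remain open.

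## A Remaining proof details

### A.1 Proof of Theorem 1

**Part (a), upper bound.** Let $\mathcal M_t$ be the event that all servers are busy at time $t$ and an arrival would be misrouted. By Lemma 6,
$$R(T)\le C+\lambda\int_0^T\mathbb P(\mathcal M_t)\,dt.$$
For large $t$, define the $\mathcal F_{t^\circ}$-measurable variables
$$Y=\Delta(\hat\mu(t^\circ),\mu)+t^{-1/2},\qquad K=\min\{k\in\mathcal K:g_k\le Y\}.$$

Suppose that $\mathcal M_t$ and $\mathcal G_{t^\circ}$ hold, and that $|Q(t)|\le t^{1/8}$. By Lemma 1(i), the decision minimizes the delay estimated with $\hat\mu(t)$. Write the true minimum as $d_k$ with $k\in\mathcal K$. The chosen slot has delay at least $d_{k+1}$, so (G3) gives
$$g_k\le\Delta(\hat\mu(t),\mu)\le Y.$$
By (2) and (3), $|Q(t)|\ge k-n\ge K-n$. Apply Lemma 7, and Lemma 8 at the levels $K-n$ and $\lfloor t^{1/8}\rfloor$, to obtain
$$\mathbb P(\mathcal M_t)\le C\,\mathbb E\rho^K+Ct^{-3}.$$

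If $Y\ge g_k\ge2t^{-1/2}$ and $\mathcal G_{t^\circ}$ holds, then $|\varepsilon_i(m)|\ge g_k/4$ for some $i$ and some $m\ge c_0t/2$. Lemma 4(i) gives
$$\mathbb P(Y\ge g_k,\ \mathcal G_{t^\circ})\le Ce^{-ctg_k^2}.$$
After increasing $C$, this also holds when $g_k<2t^{-1/2}$. Therefore
$$\mathbb P(\mathcal M_t)\le C\sum_{k\in\mathcal K}\rho^ke^{-ctg_k^2}+Ct^{-3}.$$
Integration gives $R(T)\le C+CH_\mu(T)$. The additive constant can be absorbed because $H_\mu(T)\ge H_\mu(1)>0$.

**Part (a), lower bound.** Let $k(t)=\min\{k\in\mathcal K:g_k\le t^{-1/2}\}$, which tends to infinity. For a large constant $t_2$, put $\mathcal T=\{t\ge t_2:\rho^{k(t)}\ge t^{-2}\}$. Then
$$H_\mu(T)=\int_0^T\sum_{k\in\mathcal K}\rho^k\mathbf 1\{g_k\le t^{-1/2}\}\,dt\le C+C\int_{\mathcal T\cap[0,T]}\rho^{k(t)}\,dt.\tag{12}$$

Fix $t\in\mathcal T$ and write $k=k(t)\le C\ln t$. Choose slots with $d_k=a/\mu_i$ and $d_{k+1}=b/\mu_j$. We have $i\ne j$, since otherwise $g_k\ge\ln(1+1/k)>t^{-1/2}$. Define two events:

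- $B_t$: at time $t^\circ$, $\ \ln(\hat\mu_j/\mu_j)-\ln(\hat\mu_i/\mu_i)\ge4t^{-1/2}$.
- $E_t$: the walk $1+Z(t,\cdot)$ reaches $k$ before $0$, and does so by time $t+t^{1/4}$.

Lemmas 4(ii) and 7 give $\mathbb P(B_t)\ge c$. Lemma 8 then gives $\mathbb P(B_t,\ Q(t)=0)\ge c$. If the walk has not hit $0$ by time $t+t^{1/4}$, then $Z(t,t+t^{1/4})\ge0$. Hence (5) and (8) imply
$$\mathbb P(E_t)\ge(1-\rho)\rho^k-e^{-\psi t^{1/4}}\ge c\rho^k.$$

*Claim.* If an arrival at time $t$ finds the system empty, and $B_t$, $E_t$ and $\mathcal G_{t^\circ}$ hold, then this busy period contains a mistake by time $t+t^{1/4}$.

Suppose not. While fewer than $k$ customers are present, a correct decision fills one of the $k$ slots with delay at most $d_k$. When $|Q|$ first reaches $k$, all these slots are occupied. So at some arrival, $(i,a)$ was filled while $(j,b)$ was free and $|Q|<k$. No server was then idle, since the decision was correct and $d_k>1/\mu_*$. Lemma 1(i) gives
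$$a/\hat\mu_i\le(Q_j+1)/\hat\mu_j\le b/\hat\mu_j.$$
But $B_t$ and (G3) give, at the same moment,
$$\ln\frac{a/\hat\mu_i}{b/\hat\mu_j}\ge-g_k+4t^{-1/2}-t^{-1/2}>0.$$
This contradiction proves the claim.

The expected number of arrival times $t\ge t_2$ at which $\mathcal G_{t^\circ}$ fails is finite. Indeed, by Cauchy–Schwarz and Lemma 7, the interval $[s,s+1)$ contributes at most $C\,\mathbb P(\mathcal G_{s/2}^c)^{1/2}\le Cs^{-7/2}$.

Distinct busy periods give distinct mistakes, and $E_t$ depends only on Poisson increments after $t$. For $T\ge1$, compensation and (12) therefore yield
$$R(2T)\ge\lambda\int_{\mathcal T\cap[0,T]}\mathbb P(B_t,\ Q(t)=0)\,\mathbb P(E_t)\,dt-C\ge cH_\mu(T)-C.$$
Also $R(1)>0$: before the first completion all customers go to server 1, which is a mistake once its queue is long enough. Combining these bounds with $H_\mu(2T)\le2H_\mu(T)$ proves (a).

**Part (b).** Let $\mu$ be proportional to a vector $v^0$ of positive integers. Put $m_0=\max\{N_0,(\max_iv_i^0)^7\}$. Call $m\ge0$ *bad for $i$* if $m<m_0$ or $|\varepsilon_i(m)|>m^{-1/3}/2$.

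Suppose all servers are busy and no $N_i$ is bad. Then $\Delta(\hat\mu,\mu)\le N^{-1/3}$, so $v^0$ is a candidate. By Lemma 1(ii), the decision is correct.

Server $i$ is busy with $N_i=m$ for at most $\xi_{i,m+1}$ time units, and this variable is independent of whether $m$ is bad. By Lemma 4(i), the expected number of mistakes made with all servers busy is at most
$$\lambda\sum_i\frac1{\mu_i}\Big(m_0+\sum_{m\ge1}2e^{-m^{1/3}/12}\Big)\le C\lambda.$$
Lemma 6 bounds the other mistakes.

**Part (c).** We find a constant $L$ and arbitrarily large $t$ for which $[t,Lt]$ contains a mistake with probability at least $c$. This implies $R(\infty)=\infty$.

Call an interval $[s,s+1)$, with $s$ an integer, *draining* if it contains no arrival and at least one tick of each server. These events are independent and have the same positive probability. Fix $L$ so large that the following event has probability tending to one as $t\to\infty$:

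- $E_0$: $\mathcal G_t$ holds, $A(t)\le2\lambda t$, and $[t,Lt]$ contains more than $M(2\lambda t+1)/\mu_*$ draining intervals.

Let $P_i(u)=\max\{m:\xi_{i,1}+\dots+\xi_{i,m}\le u\}$. This is a Poisson process, and $N_i(u)\le P_i(u)$. By Lemma 4(ii) and Kolmogorov's inequality, for a sufficiently large constant $\beta$ the next event has probability bounded away from zero:

- $E_1$: $\varepsilon_1(m)\le-t^{-1/2}$ and $\varepsilon_2(m)\ge0$ for $m\in[c_0t,2MLt]$, and $P_i(u)\le\mu_iu+\beta\sqrt t$ for all $i$ and $u\le Lt$.

By Donsker's theorem, so does the event

- $E_2$: $A(u)\ge\lambda u+(n\beta+4M/\mu_*)\sqrt t$ for all $u\in[t,Lt]$.

The events $E_1$ and $E_2$ are independent. Thus $\mathbb P(E_0\cap E_1\cap E_2)\ge c$ for large $t$, and we work on this intersection.

Let $r$ be an irrational ratio of two rates. By Dirichlet's theorem, infinitely many reduced fractions $a/b$ satisfy $|r-a/b|<b^{-2}$. For such a fraction, define $t$ by $(2MLt)^{1/7}=b/2$. Every fraction with denominator at most $b/2$ is at least $2b^{-2}$ from $a/b$, and hence at least $b^{-2}$ from $r$. A candidate $v$ during $[t,Lt]$ would thus have $\Delta(v,\mu)\ge ct^{-2/7}$. But (G1) and (G2) give $\Delta(v,\mu)\le Ct^{-1/3}$. So for large $b$ there is no candidate, and step 2 of the algorithm uses $\hat\mu$.

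Suppose no mistake occurs in $[t,Lt]$, and consider
$$Y=\max\Big\{\frac{Q_1+1}{\mu_1},\frac{Q_2}{\mu_2},\dots,\frac{Q_n}{\mu_n}\Big\}.$$
Since $\lambda\ge M$, the events $E_1,E_2$ give $Y\ge|Q|/M\ge4\sqrt t/\mu_*$ throughout the interval. No arrival increases $Y$:

- If it goes to $j\ne1$, the new $j$th entry is $x_j\le x_1\le Y$.
- If it goes to 1 while some server is idle, the new first entry is at most $2/\mu_*\le Y$.
- If it goes to 1 while all servers are busy, then $x_1\le e^{-1/\sqrt t}x_2$ by $E_1$. The new first entry is at most
$$e^{-1/\sqrt t}\Big(Y+\frac1{\mu_*}\Big)+\frac1{\mu_*}\le Y-\frac Y{2\sqrt t}+\frac2{\mu_*}\le Y.$$

Each draining interval lowers $Y$ by at least $1/M$. Since $Y(t)\le(2\lambda t+1)/\mu_*$, this contradicts $E_0$. ∎

### A.2 Proof of Theorem 2

**Part (a), category.** Every nonempty open set $O\subseteq\mathcal S$ contains a commensurable vector, which has tied slots. Apply Lemma 9 there with $T$ large. It gives a nonempty open subset of $O$ on which the regret exceeds any prescribed number. Thus each set $\{\mu:R^\pi_\mu(\infty)\le m\}$ is nowhere dense.

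**Part (a), construction.** Given $O$, choose positive integers $m_2,\dots,m_n$ and a nondegenerate compact interval $I\subset(0,\infty)$ such that
$$\mu(r)=\frac{M\,(r,m_2,\dots,m_n)}{r+m_2+\dots+m_n}\in O\qquad\text{for }r\in I.$$
We have $\Delta(\mu(r),\mu(r'))=|\ln(r/r')|$, and the constants in Lemma 9 are uniform over $I$. Put $\varphi(x)=x\rho_0^{-x}$ if $\rho_0>0$, and $\varphi(x)=x^x$ if $\rho_0=0$. For large $x$, the function $\rho^x\varphi(x)/x$ is nondecreasing and at least one.

We construct fractions $r_l$ with odd numerators and with denominators $D_l$ that are powers of two. Start near the middle of $I$, with $D_1$ large. Under $\mu(r_l)$, slots $(1,a)$ and $(j,b)$ with $j\ge2$ tie exactly when $am_j/b=r_l$. This forces $D_l\mid b$, and a solution exists with $b=m_jD_l$. Let $h_l$ be the least delay of such a tie, and put $k_l=Mh_l$. Then $cD_l\le k_l\le CD_l$.

Set $T_l=\eta\varphi(k_l)$ for a small constant $\eta>0$. Let $\sigma_l$ be the sign given by Lemma 9 for this tie and horizon. Choose a power of two $D_{l+1}$ with $\varphi(k_l)\le D_{l+1}^2<4\varphi(k_l)$, and put
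$$r_{l+1}=r_l-\sigma_l/D_{l+1}.$$
For fixed $\eta$ and large enough $D_1$, all the $r_l$ lie in $I$, Lemma 9 applies at each step, $D_{l+1}\ge D_l^4$, and $k_{l+1}\ge2k_l$.

Let $r=\lim_l r_l$ and $\mu=\mu(r)$. The difference $r-r_l$ has sign $-\sigma_l$, and its size lies between $1/(2D_{l+1})$ and $2/D_{l+1}$. So $\Delta_l=|\ln(r/r_l)|$ satisfies
$$c/\varphi(k_l)\le\Delta_l^2\le C/\varphi(k_l),\tag{13}$$
with constants independent of $\eta$ and $D_1$. For small $\eta$, the vector $\mu$ therefore meets the conditions of Lemma 9 at every step, and
$$R^\pi_\mu(T_l)\ge c\rho^{k_l}\varphi(k_l).\tag{14}$$

**Part (a), the gaps of $\mu$.** Take a large $k\in\mathcal K$, and slots with delays $d_k$ and $d_{k+1}$. Their positions in their queues are at most $k+1$. If both belong to server 1, or neither does, their delay ratio is a fraction with denominator at most $Ck$. Then $g_k\ge c/k$.

Otherwise $g_k=|\ln(r/f)|$ for a fraction $f=am_j/b$ with $b\le k+1$. There are two cases.

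*The fraction $f$ is none of the $r_l$.* Choose $l$ with $D_l\le(k+1)^2<D_{l+1}$. Since $(k+1)D_l\le D_{l+1}^{3/4}$,
$$|f-r|\ge\frac1{(k+1)D_l}-\frac2{D_{l+1}}\ge\frac1{2(k+1)^3}.$$
Thus $g_k\ge ck^{-3}$.

*The fraction $f$ equals $r_l$.* Then $g_k=\Delta_l$. The two slots tie under $\mu(r_l)$, so $d_k\ge h_le^{-\Delta_l}$. By (3), $k\ge k_l-C$.

Conversely, the slots defining $h_l$ have distinct delays under $\mu$. They give an index $k\in\mathcal K$ with $|k-k_l|\le C$ and $g_k\le\Delta_l$. Together with (13), these bounds show that $\rho_c(\mu)=\rho_0$ and $F_\mu(\rho)=\infty$. They also give
$$H_\mu(T_l)\le C+C\sum_{l'\le l}\rho^{k_{l'}}\varphi(k_{l'})+CT_l\rho^{k_{l+1}}\le C\rho^{k_l}\varphi(k_l),$$
because successive terms of the sum at least double. Comparison with (14) proves (a).

**Part (b).** Let $S=R^\pi_\mu(\infty)+R^\pi_{\mu'}(\infty)$. The first decision has the same law under both vectors and is a mistake for at least one of them. Hence $S\ge1$.

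*Large $\lambda$.* Let $M'=\sum_i\mu'_i$ and $w_i=\min\{\mu_i/M,\mu_i'/M'\}$. Then $\sum_iw_i=1-\eta$ for some $\eta>0$. Condition on no tick in $[0,1]$. This has probability at least $e^{-M'}$ under either vector, and the conditional laws agree.

By (2), a decision that is correct for both vectors and chooses $i$ leaves at most $w_i(A(1)+n)$ customers there. Let $X$ count the other decisions in $[0,1]$. Summing over servers gives $A(1)\le(1-\eta)(A(1)+n)+X$. Therefore $S\ge e^{-M'}(\eta\lambda-n)$.

*Small $\lambda$.* Let $\lambda\le1$ and consider the first $m=\lfloor1/\lambda\rfloor$ customers. Until the last of them arrives, the system is nonempty for at most their total service time. So the expected number who find it nonempty is at most $\lambda m/\mu_*\le1/\mu_*$, under either vector. If $J$ counts those sent to $j$, then
$$R^\pi_\mu(\infty)\ge\mathbb E_\mu J-1/\mu_*,\qquad R^\pi_{\mu'}(\infty)\ge\mathbb E_{\mu'}(m-J)-1/\mu_*.$$

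Record each customer's arrival time, server and full service time. Each decision depends only on the earlier records, the current arrival time and independent randomization. By the chain rule, the relative entropy of the $m$ records is
$$\mathbb E_\mu J\cdot\mathrm{KL}\big(\mathrm{Exp}(\mu_j)\,\|\,\mathrm{Exp}(\mu_j')\big)\le C(S+1).$$
The Bretagnolle–Huber inequality [11, Theorem 14.2] states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$. With $E=\{J\ge m/2\}$ it gives
$$S+2/\mu_*\ge\tfrac m4e^{-C(S+1)}.$$
Thus $S\ge c\ln(1/\lambda)-C$. The three lower bounds on $S$ together prove (b).

**Part (c).** Suppose the regret is finite on a set of positive measure. We may assume that all rates in this set exceed a fixed $\mu_*>0$. Fix $\epsilon>0$. There are $t_0$ and a subset $E$ of positive measure on which
$$\mathbb P_\mu(\text{a mistake occurs after }t_0)\le\epsilon.$$
Steinhaus' theorem says that the difference set of a set of positive measure contains a neighbourhood of the origin. So for every small $\eta>0$ there are $\mu,\mu'\in E$ with $\mu'-\mu=(\eta,-\eta,0,\dots,0)$.

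Put $L=\lceil nM/\eta\rceil$ and $T=100L^2/(\lambda+M)$. Let $\tau$ be the first time that $|Q|=L$. The walk $Z$ has nonnegative drift, so (1) and the central limit theorem give, for small $\eta$,
$$\mathbb P_\mu\big(\tau\le T,\ A(t_0)\le\sqrt L\big)\ge1/3.$$

On this event, suppose all decisions in $(t_0,\tau]$ are correct for both vectors. With $w_i=\min\{\mu_i,\mu_i'\}/M$, inequality (2) gives, for small $\eta$,
$$Q_i(\tau)\le\max\{\sqrt L,\ w_i(L-1+n)\}=w_i(L-1+n).$$
Summing yields $L\le(1-\eta/M)(L-1+n)\le L-1$, a contradiction.

Let $D$ be the event that some decision in $(t_0,T]$ is a mistake for $\mu'$. We have shown $\mathbb P_\mu(D)\ge1/3-\epsilon$, whereas $\mathbb P_{\mu'}(D)\le\epsilon$. Data processing and (11) give
$$(1/3-\epsilon)\ln(1/\epsilon)-\ln2\le\mathrm{KL}_T(\mu\|\mu')\le CT\eta^2\le C,$$
with $C$ independent of $\epsilon$. This fails for small $\epsilon$. ∎

### A.3 Proof of Lemma 5

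Fix an integer $L>e^2M/\mu_*$. Call $[s,s+1)$, with $s$ an integer, a *burst* if its first half contains at least $nL$ arrivals and no tick, and every server ticks in its second half. Bursts occur independently, with a common probability $p\ge c\min\{1,\lambda\}^{nL}$.

Consider a burst on $\mathcal C_s$. If all servers are busy at its midpoint, every $N_i$ increases.

Otherwise some server $j$ is idle throughout the first half, so step 1 of the algorithm is used there. Some server $i$ receives at least $L$ customers. At the $L$th of these decisions, (10) gives
$$L/U_i\le1/U_j\le1/\mu_*.$$
Hence $U_i>e^2\mu_i$, which by (10) forces $N_i<\ell(s)$. This counter increases in the second half. At most $n(\ell(t)+1)$ bursts of this second kind can therefore occur before time $t$.

For $t\ge8$, the interval $[t/2,t]$ contains at least $t/4$ of the unit intervals. With probability at least $1-e^{-pt/32}$, at least $pt/8$ of them are bursts. By (9), all the corresponding events $\mathcal C_s$ hold with probability at least $1-Ct^{-8}$. On the intersection,
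$$N(t)\ge pt/8-n(\ell(t)+1).$$
If $t\ge Cp^{-2}$, then $pt\ge\sqrt{Ct}$. For large $C$, the right side is thus at least $pt/16$, and $e^{-pt/32}\le e^{-\sqrt t}=O(t^{-8})$. ∎

### A.4 Proof of Lemma 7

Let $s$ be a large integer. By (9), Lemma 5, and Poisson and exponential tail bounds, the following all hold with probability at least $1-Cs^{-8}$:

- $\mathcal C_s$ holds and $N(s)\ge ps/16$.
- There are at most $2Ms$ ticks in $[0,s+4s^{1/4}]$.
- There are at most $8Ms^{1/4}$ ticks in $[s,s+4s^{1/4}]$.
- $\xi_{i,m}\le(\ln s)^2$ for all $i$ and all $m\le2Ms$.

Take $u\in[s,s+1)$. The first two items give (G1). The first also gives (G2), since $\sqrt{\ell/N_i}=O(\sqrt{\ln s/s})$.

At time $u$, the numerator and denominator of $\hat\mu_i$ are both at least $cs$. Up to time $u+3u^{1/4}$, each grows by $O(s^{1/4}(\ln s)^2)$. So $\ln\hat\mu_i$ changes by $O(s^{-3/4}(\ln s)^2)$, which gives (G3). Sum the failure probabilities over $s\ge\lfloor t\rfloor$, and increase $C$ to cover small $t$. ∎

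### A.5 Proof of Lemma 9

We work under $\nu$ until the last step. Let $\Gamma$ count the inaccurate decisions in $[0,T]$, and let $J$ count the arrivals in $[0,T]$ that find the system empty.

*Step 1: many inaccurate decisions or many busy periods.* The jumps of $\ln W$ are bounded. For an accurate decision, the inequality $\ln x\le x-1$ and Lemma 2 give
$$\mathcal L_i\ln W\le\frac{\mathcal L_iW}W\le-c+Ce^{-\alpha|q|}.$$
Since $W$ is smallest at the origin, Dynkin's formula gives, for a large constant $k_0$,
$$0\le-cT+C\int_0^T\mathbb P(|Q(t)|\le k_0)\,dt+C\,\mathbb E\Gamma.$$
Under every policy, $\mathbb P(Q(t+1)=0)\ge c\,\mathbb P(|Q(t)|\le k_0)$. By compensation, $\mathbb E(\Gamma+J)\ge cT$ for large $T$. Since $\Gamma+J\le2A(T)$, the Paley–Zygmund inequality gives a constant $c_1>0$ with
$$\mathbb P(\Gamma+J\ge4c_1T)\ge4c_1.\tag{15}$$

*Step 2: mistakes on one side of the tie.* Put $c_2=c_1/\sqrt{2M}$ and
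$$\mathcal B_\sigma=\big\{\mu\in\mathcal S:\Delta(\mu,\nu)\le c_2T^{-1/2},\ \sigma(a/\mu_i-b/\mu_j)>0\big\}.$$
The function $(1+h)\rho^{Mh/2}$ is bounded in $h$. So if $T\ge C\rho^{-Mh}$ with $C$ large, the radius $c_2T^{-1/2}$ is at most $\min\{1,\delta,\ln(1+1/h)\}$. Let $X_\sigma$ count the decisions in $[0,T]$ that are mistakes for every $\mu\in\mathcal B_\sigma$. Both $X_+$ and $X_-$ are at least $\Gamma$.

Put $k=\lfloor M(h+1)\rfloor+1$, which exceeds the number of slots with $\nu$-delay at most $h+1$. In a busy period that climbs to $k$, consider the first decision that fills $(i,a)$, $(j,b)$, or a slot with $\nu$-delay above $h+1$. Both tied slots are free just before it. In the three cases, this decision is counted by $X_+$, by $X_-$, and by both, respectively.

Successive busy periods climb to $k$ independently, each with probability $p_k\ge c\rho^{Mh}$ by (8). If there are only finitely many busy periods, extend this sequence with independent trials. For large $C$, Chebyshev's inequality shows that, with probability at least $1-2c_1$, the first $\lfloor c_1T\rfloor$ trials include at least $c_1Tp_k/4$ successes.

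On the event in (15), either $\Gamma\ge2c_1T$, or the first $\lfloor c_1T\rfloor$ busy periods end by time $T$. Thus $X_++X_-\ge c_1Tp_k/4$ with probability at least $2c_1$. For some $\sigma$,
$$\mathbb P_\nu(X_\sigma\ge c_1Tp_k/8)\ge c_1.$$

*Step 3: change of measure.* Let $\mu\in\mathcal B_\sigma$. By (11) and Pinsker's inequality, the total variation distance between the two laws on $[0,T]$ is at most $\sqrt{Mc_2^2/2}=c_1/2$. Hence
$$R^\pi_\mu(T)\ge\frac{c_1}2\cdot\frac{c_1Tp_k}8\ge cT\rho^{Mh}.\qquad∎$$
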